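# A Necessary and Sufficient Condition for Weak Consensus using Bounded Transmissions and Non-Increasing Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the non-linear consensus algorithm of Dasarathan, Tepedelenlioğlu, Banavar and Spanias, each sensor sends an increasing function of its state over noisy links. Their consensus theorem assumes square summable step sizes. Here that sufficient condition is replaced by a necessary and sufficient one. The graph is connected and undirected, the transmit function is any bounded strictly increasing function, and the step sizes are non-increasing with infinite sum. The noise is independent and zero-mean, with variances bounded away from zero and bounded moments of some order above two. The differences between the states are shown to vanish (weak consensus) with probability one if two explicit families of series converge, and with probability zero otherwise. For i.i.d. Gaussian noise and step sizes of order $t^{-\gamma}$, $0<\gamma\le1$, the condition is $\gamma>1/3$ for $\tan^{-1}x$, $\gamma>3/8$ for $x/\sqrt{1+x^2}$ and $\gamma\ge1/2$ for $\tanh x$, and no bounded increasing function works when $\gamma\le1/4$. Square summability remains necessary for the common value to converge.

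## I. Introduction

A wireless sensor network with no fusion center must reach agreement through repeated exchanges between neighbours. The links are noisy, and the transmitters have limited peak power. Noise is usually handled by a decreasing step size [2], [3]. To respect the power limit as well, Dasarathan et al. [1] introduced the non-linear consensus (NLC) algorithm, in which a sensor with state $x$ transmits $h(x)$ for a bounded increasing function $h$. Their main theorem states that the state vector approaches the consensus subspace almost surely if the step sizes satisfy $\sum\alpha(t)=\infty$ and $\sum\alpha^2(t)<\infty$.

The non-linear schemes in [4], [5] also use square summable step sizes. For linear protocols, much slower decay is known to suffice for agreement [6]. The linear analysis does not carry over to bounded transmissions. When $\sum\alpha^2(t)=\infty$, the network average is an unbounded random walk. It carries the states into regions where $h$ is nearly flat, and there the sensors can barely detect their disagreement. Consensus then depends on whether the step size decays quickly enough compared with the excursions of this walk.

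In this paper, we determine exactly when the conclusion of the main theorem of [1] holds, for non-increasing step sizes with infinite sum and independent, non-degenerate noise with bounded moments of an order above two. The answer, Theorem 2, is a zero-one law with an explicit series test. It covers every connected undirected graph and every bounded strictly increasing $h$, with no continuity, symmetry or regularity assumed. It also covers Lipschitz $h$ when the step size decays polynomially or the noise has a bounded exponential moment. In the same setting, we show that every bounded $h$ admits step sizes that are not square summable, although no such sequence works for all bounded $h$. We also show that bounded transmissions force $\alpha(t)=o(t^{-1/4})$. To our knowledge, no necessary and sufficient step size condition was previously known for this algorithm with a bounded $h$.

Section II recalls the graph theory that we need, and Section III describes the model and earlier results. Section IV states and proves the test. Section V evaluates it for specific transmit functions, and Section VI concludes.

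### Notations and Conventions

Boldface letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the all-ones vector. We write $\mathrm E[Y;A]$ for $\mathrm E[Y1_A]$ and $Q$ for the standard Gaussian tail function. The positive constants $c,C$ may change from line to line. They may depend on the model and on fixed parameters, but not on the running indices. The relation $f\asymp g$ means $cg\le f\le Cg$. Logarithms are natural, and "a.s." means almost surely.

## II. Review of Network Graph Theory

The network is an undirected graph with nodes $1,\dots,N$, $N\ge2$, and edge set $\mathbb E$. Node $i$ has neighbour set $\mathbb N_i$, and $d_{\max}$ is the largest degree. The Laplacian $\mathbf L$ acts by $(\mathbf{Lz})_i=\sum_{j\in\mathbb N_i}(z_i-z_j)$, so $\mathbf 1^{\rm T}\mathbf L=\mathbf 0$. If $f_{ij}=-f_{ji}$ on the edges, then

$$\sum_i z_i\sum_{j\in\mathbb N_i}f_{ij}=\sum_{\{i,j\}\in\mathbb E}(z_i-z_j)f_{ij}.\tag{1}$$

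## III. System Model and Previous Work

### A. System Model

Node $i$ has state $x_i(t)\in\mathbb R$ at time $t=0,1,\dots$. The state vector is $\mathbf X(t)$, its initial value is deterministic, and its average is $\bar x(t)=\mathbf 1^{\rm T}\mathbf X(t)/N$. We study the event

$$\mathcal W=\Big\{\lim_{t\to\infty}\|\mathbf X(t)-\bar x(t)\mathbf 1\|=0\Big\},$$

on which $\mathbf X(t)$ approaches the consensus subspace $\{a\mathbf 1:a\in\mathbb R\}$. As in [3], [6], this is called *weak consensus*.

### B. Previous Work

Theorem 2 of [1] asserts that $\Pr[\mathcal W]=1$ for the recursion (2) below. It assumes a connected graph, independent zero-mean noise of bounded variance, $\sum\alpha(t)=\infty$ and $\sum\alpha^2(t)<\infty$. The linear case is in [2]. In [4], a receiver non-linearity is added to handle impulsive noise, with the same step size conditions. For linear protocols in continuous time, Zong, Li and Zhang [6] prove a.s. weak consensus when $\int_0^\infty\alpha=\infty$ and $\alpha(t)\log\int_0^t\alpha\to0$. They also give a necessary condition on undirected graphs. In the linear case the disagreement evolves independently of the position of the average, so the effect studied here does not arise.

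The theorem in [1] is stated for every strictly increasing $h$. Its proof, however, treats a state-dependent ratio as bounded, which amounts to a Lipschitz condition. Some growth restriction is needed. Take two nodes, no noise, $h(x)=x^3$, $\alpha(t)=1/(t+1)$ and $x_1(0)=-x_2(0)=2$. Then $x_1(t+1)=x_1(t)[1-2x_1^2(t)/(t+1)]$, and induction gives $|x_1(t+1)|\ge7|x_1(t)|$. Assumption (A2) below allows all Lipschitz and all bounded strictly increasing functions.

## IV. An Exact Test for Consensus with Bounded Transmissions

### A. The NLC Algorithm and Its Assumptions

The NLC algorithm of [1] is

$$\mathbf X(t+1)=\mathbf X(t)-\alpha(t)\big[\mathbf{Lh}(\mathbf X(t))+\mathbf n(t)\big].\tag{2}$$

Here $\mathbf h$ applies $h$ to each entry, and $n_i(t)$ is the total noise on the links into node $i$. Let $\mathcal F_t$ be the $\sigma$-field generated by $\mathbf n(0),\dots,\mathbf n(t-1)$.

**Assumptions**

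**(A1) Graph:** The graph is connected.

**(A2) Transmit Function:** $h$ is strictly increasing, and $c_h:=\sup_x[h(x+1)-h(x)]<\infty$.

**(A3) Noise:** The $n_i(t)$ are independent over $i$ and $t$, have zero mean, and satisfy $\inf_{i,t}\mathrm E[n_i^2(t)]>0$ and $\sup_{i,t}\mathrm E|n_i(t)|^p<\infty$ for some $p>2$. We take $p\le3$ without loss of generality.

**(A4) Step Size:** $\alpha(t)$ is positive and non-increasing, and $\sum_t\alpha(t)=\infty$.

**(A5) Unbounded Transmit Functions:** If $h$ is unbounded, then either $\alpha(t)=O(t^{-\kappa})$ for some $\kappa>0$, or $\sup_{i,t}\mathrm E[e^{\lambda_0|n_i(t)|}]<\infty$ for some $\lambda_0>0$.

For bounded $h$, (A2) only requires that $h$ be strictly increasing, and (A5) is void.

By (2), the average has independent increments $\bar x(t+1)-\bar x(t)=-\alpha(t)\mathbf 1^{\rm T}\mathbf n(t)/N$. Its variance is

$$V(t)=\frac1{N^2}\sum_{s<t}\alpha^2(s)\sum_i\mathrm E[n_i^2(s)],\qquad 0\le t\le\infty .$$

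By (A3) and (A4),

$$V(t+1)-V(t)\asymp\alpha^2(t),\qquad \mathrm E|\bar x(t+1)-\bar x(t)|^p\le C[V(t+1)-V(t)].\tag{3}$$

We will also use the following fact, in which $c'>0$ depends only on $c,C,p$:

$$\mathrm E[Y]=0,\quad \mathrm E[Y^2]\ge c\ell^2,\quad \mathrm E|Y|^p\le C\ell^p\quad\Longrightarrow\quad\Pr[Y\ge c'\ell]\ge c'.\tag{4}$$

Indeed, Hölder's inequality bounds $\mathrm E[Y^+]=\mathrm E|Y|/2$ below by a multiple of $\ell$, and the Paley–Zygmund inequality then applies to $Y^+$.

### B. Results on the Excursions of the Network Average

In this subsection, (A3) and (A4) hold and $V(\infty)=\infty$. We start from Strassen's invariance principle, specialised to independent summands.

**Theorem 1** ([7, Theorem 4.4]). *Let $Y_0,Y_1,\dots$ be independent with zero means and positive finite variances, and let $v_t=\sum_{s<t}\mathrm E[Y_s^2]\to\infty$. Let $f>0$ be non-decreasing with $f(w)/w$ non-increasing, and suppose that*

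$$\sum_t\frac{\mathrm E[Y_t^2;\,Y_t^2>f(v_{t+1})]}{f(v_{t+1})}<\infty .$$

*Put $S(w)=\sum_{s<t}Y_s$ for $v_t\le w<v_{t+1}$. Then the sequence can be realised together with a standard Brownian motion $B$ so that $S(w)=B(w)+o\big((wf(w))^{1/4}\log w\big)$ a.s. as $w\to\infty$.*

Apply this to the increments of $\bar x$, with $f(w)=w^{1-4\eta}$ and $\eta\in(0,1/4)$ so small that $(1-4\eta)p/2>1$. By (3), the terms of the series are at most $C[V(t+1)-V(t)]V(t+1)^{-(1-4\eta)p/2}$, which is summable. Therefore

$$\sup_{w\le k^2}|S(w)-B(w)|=o(k^{1-\eta})\quad\text{a.s.}\tag{5}$$

The next lemma is a form of the classical Kolmogorov–Erdős–Feller test [8]; the use of an invariance principle for such tests follows [7], [9]. We include a proof because our boundaries need not satisfy the usual monotonicity hypothesis. Write

$$g(k,T)=T^{-1/2}\exp\big(-k^2/(2T)\big),$$

and note that $g(k,T)$ is increasing in $T$ on $(0,k^2]$.

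**Lemma 1.** *Let $T(k)$, $k\ge2$, be non-decreasing with $1\le T(k)\le k^2$.*

*(a) If $\sum_k g(k,T(k))<\infty$, then a.s., for all large $k$, we have $|\bar x(t)|\le k-2$ whenever $V(t)\le T(k)$.*

*(b) If $\sum_{k\in\mathcal K}g(k,T(k))=\infty$ for a set of indices $\mathcal K$, then a.s., for infinitely many $k\in\mathcal K$, there is a $t$ with $V(t)\le T(k)-2k$ and $\bar x(t)\ge k$.*

*Proof:* Put $\psi_k=k/\sqrt{T(k)}\ge1$, so that $g(k,T(k))=k^{-1}\psi_ke^{-\psi_k^2/2}$.

(a) Let $r_k=k-k^{1-\eta}$ and $B_k^*=\max_{w\le T(k)}B(w)$. Since $0<r_{k+1}-r_k<1$, the reflection principle gives

$$\Pr[r_k\le B_k^*<r_{k+1}]\le T(k)^{-1/2}\exp\big(-\psi_k^2/2+\psi_k^2k^{-\eta}\big).$$

If $\psi_k^2\le k^\eta$, this is at most $e\,g(k,T(k))$. Otherwise it is at most $\exp(-k^\eta/4)$ for large $k$. By the Borel–Cantelli lemma, a.s. for all large $k$, the inequality $B_k^*\ge r_k$ implies $B_{k+1}^*\ge B_k^*\ge r_{k+1}$.

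Hence, if $B_k^*\ge r_k$ holds infinitely often, it holds for all large $k$. The latter event has probability at most $\liminf_k2Q(\psi_k(1-k^{-\eta}))$. This is zero, because convergence of the series forces $\psi_k$ to be unbounded. The same argument applies to $-B$, and (5) gives (a).

(b) The indices with $\psi_k^2>4\log k$ contribute a finite sum, so we remove them from $\mathcal K$. After removing finitely many more, we may define

$$w_k=T(k)-2k>0,\qquad R_k=k+k^{1-\eta},\qquad b_k=R_k/\sqrt{w_k},\qquad A_k=\{B(w_k)\ge R_k\}.$$

Then $b_k\ge1$, $b_k^2=\psi_k^2+o(1)$ and $\Pr[A_k]=Q(b_k)$. By (5), it suffices to show that infinitely many $A_k$ occur. Let

$$Z_l=\sum_{k\in\mathcal K,\,k\le l}\frac{b_k^2}{k}1_{A_k}.$$

Since $Q(b)\asymp b^{-1}e^{-b^2/2}$ for $b\ge1$, we have $\mathrm E[Z_l]\to\infty$. We will show that $\operatorname{Var}Z_l\le C\,\mathrm E[Z_l]$.

Fix $j,k\in\mathcal K$, labelled so that $a:=b_j\le b:=b_k$. Put $q=\sqrt{\min(j,k)/\max(j,k)}$, and let $\varrho$ be the correlation coefficient of $B(w_j)$ and $B(w_k)$. It is the smaller of $\sqrt{w_j/w_k}$ and its reciprocal. Since $R_k/\sqrt k$ is increasing, $\varrho\le qb/a$.

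By Plackett's identity [10], the covariance is the integral of the bivariate normal density over the correlation:

$$\operatorname{Cov}(1_{A_j},1_{A_k})=\int_0^\varrho\frac{1}{2\pi\sqrt{1-r^2}}\exp\Big(-\frac{a^2+b^2-2rab}{2(1-r^2)}\Big)dr .$$

Using $2ab\le a^2+b^2$ and $\frac1{1+r}\ge\frac12+\frac{1-r}4$, we bound this by

$$e^{-(a^2+b^2)/4}\,e^{-b^2(1-\varrho)/16}\int_0^\varrho\frac{e^{-b^2(1-r)/16}}{\sqrt{1-r}}\,dr .$$

Treating $\varrho\le1/2$ and $\varrho>1/2$ separately shows that the last integral is at most $C\varrho/b\le Cq/a$. Moreover,

$$(b^2-a^2)+b^2(1-\varrho)\ge b^2\big[(1-a/b)+(1-\varrho)\big]\ge b^2(1-\varrho a/b)\ge a^2(1-q).$$

It follows that

$$\operatorname{Cov}(1_{A_j},1_{A_k})\le C\,Q(a)\,q\,e^{-(b^2-a^2)/8}e^{-a^2(1-q)/16}.$$

Since $b^2e^{-(b^2-a^2)/8}\le9a^2$, we obtain

$$\operatorname{Var}Z_l\le C\sum_{j\in\mathcal K,\,j\le l}\frac{b_j^2}{j}\Pr[A_j]\sum_{k\ge2}\frac{q\,b_j^2}{k}e^{-b_j^2(1-q)/16}.$$

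For $j/2\le k\le2j$ we have $1-q\ge|k-j|/(4j)$. These $k$ contribute at most $C(1+b_j^2/j)\le C$ to the inner sum. For the other $k$ we have $1-q\ge1/4$, and they contribute at most $C\sum_kq/k\le C$.

This proves the variance bound. By Chebyshev's inequality, $\Pr[Z_l\le\mathrm E[Z_l]/2]\to0$. Since $Z_l$ is non-decreasing, $Z_l\to\infty$ a.s. ∎

We also need a bound on the time that the average takes to return to a level.

**Lemma 2.** *Let $\nu=(p-2)/(4p)$. For all $s\ge0$, $d>0$ and $w\ge1$, and either choice of sign,*

$$\Pr\big[d\pm(\bar x(t)-\bar x(s))>0\text{ for all }t\ge s\text{ with }V(t)-V(s)\le w\big]\le C(1+d)w^{-\nu}.$$

*Proof:* We may assume that $w$ is large. The last time $t_1$ with $V(t_1)-V(s)\le w$ then satisfies $V(t_1)-V(s)\ge w/2$. Let $Y_t=d\pm(\bar x(t)-\bar x(s))$, and let $H$ be the first time $t\ge s$ with $Y_t\le0$. Optional stopping and (3) give

$$\mathrm E[Y_{t_1};H>t_1]=d+\mathrm E[|Y_H|;H\le t_1]\le d+\mathrm E\Big[\max_{s\le t<t_1}|Y_{t+1}-Y_t|\Big]\le d+Cw^{1/p}.$$

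By (3), the Lyapunov ratio of order $p$ for $Y_{t_1}$ is at most $Cw^{1-p/2}$. The Berry–Esseen theorem and Markov's inequality therefore give, for any $D>0$,

$$\Pr[H>t_1]\le\Pr[0<Y_{t_1}\le D]+\frac{d+Cw^{1/p}}D\le\frac{CD}{\sqrt w}+Cw^{1-p/2}+\frac{d+Cw^{1/p}}D .$$

Take $D=w^{1/4+1/(2p)}$. ∎

### C. The Necessary and Sufficient Condition

For $\epsilon>0$, $r\ge0$ and integers $k\ge2$, define

$$\begin{aligned}m_\epsilon(r)&=\inf_{|u|\le r}\,[h(u+\epsilon)-h(u-\epsilon)],\\ \tau_\epsilon(k)&=\min\{t\ge0:\ \alpha(t)\log k\le\epsilon\,m_\epsilon(k)\},\\ T_\epsilon(k)&=\min\{k^2,\ 1+V(\tau_\epsilon(k))\},\end{aligned}$$

with $\min\emptyset=\infty$. Thus $m_\epsilon(k)$ measures the flattest part of $h$ within distance $k$ of the origin. At time $\tau_\epsilon(k)$ the step size becomes small enough for that part, and $T_\epsilon(k)$ is essentially the variance that the average has accumulated by then.

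Each interval $[u-\epsilon,u+\epsilon]$ with $|u|\le r$ contains one of finitely many intervals $[j\epsilon,(j+1)\epsilon]$, $j\in\mathbb Z$, so $m_\epsilon(r)>0$. Both $\tau_\epsilon(k)$ and $T_\epsilon(k)$ are non-decreasing in $k$ and non-increasing in $\epsilon$. The main result follows.

**Theorem 2.** *Let (A1)–(A5) hold, and consider (2) with any $\mathbf X(0)\in\mathbb R^N$. Then $\Pr[\mathcal W]=1$ if*

$$\sum_{t\ge0}\Pr\big[\alpha(t)|n_i(t)|>\epsilon\big]<\infty\qquad\text{for every }i\text{ and every }\epsilon>0,\tag{C1}$$

*and*

$$\sum_{k\ge2}\frac1{\sqrt{T_\epsilon(k)}}\exp\Big(-\frac{k^2}{2T_\epsilon(k)}\Big)<\infty\qquad\text{for every }\epsilon>0.\tag{C2}$$

*If either condition fails, then $\Pr[\mathcal W]=0$.*

If $\sum\alpha^2(t)<\infty$, then (C1) follows from Chebyshev's inequality and (C2) holds because $T_\epsilon$ is bounded. In that case our proof uses only (A1), (A2), $\sum\alpha(t)=\infty$ and independent zero-mean noise of bounded variance; it does not use monotonicity of $\alpha$. It therefore recovers [1, Theorem 2] for every $h$ satisfying (A2).

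The two assertions are proved in the next two subsections. In both we use that (C1) implies

$$\alpha(t)\to0\qquad\text{and}\qquad\alpha(t)\|\mathbf n(t)\|\to0\ \text{ a.s.},\tag{6}$$

by (4) and the Borel–Cantelli lemma.

### D. Sufficiency of the Condition

In place of the quadratic potential of [1], we use one with a bounded gradient. Convex potentials are a standard tool for averaging dynamics; see, for example, [12]. Let $\phi(z)=z^2/2$ for $|z|\le1$ and $\phi(z)=|z|-1/2$ otherwise. For $\mathbf x\in\mathbb R^N$ with average $\bar x$, put

$$U(\mathbf x)=\sum_i\phi(x_i-\bar x).$$

The function $U$ is convex and $\sqrt N$-Lipschitz, and its gradient is $1$-Lipschitz. The event $\mathcal W$ is the event that $U(\mathbf X(t))\to0$.

**Lemma 3.** *Let $0<\delta\le1$ and $\epsilon=\delta/(2N^2)$. For all $\mathbf x$ and all $0<a\le1/(2c_hd_{\max})$,*

$$U(\mathbf x-a\mathbf{Lh}(\mathbf x))\le U(\mathbf x)+Ca^2-2a\epsilon\,m_\epsilon(|\bar x|+1)\,1_{\{U(\mathbf x)>\delta\}}.$$

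*Proof:* On each edge, let $f_{ij}$ be $h(x_i)-h(x_j)$ clipped to $[-c_h,c_h]$. By (A2), $|h(x_i)-h(x_j)|\le c_h(1+|x_i-x_j|)$. Hence

$$h(x_i)-h(x_j)=f_{ij}+w_{ij}(x_i-x_j),\qquad w_{ij}=w_{ji}\in[0,c_h].$$

Put $F_i=\sum_{j\in\mathbb N_i}f_{ij}$, and let $\mathbf L_w$ be the Laplacian with weights $w_{ij}$. Then $\mathbf x-a\mathbf{Lh}(\mathbf x)$ is the midpoint of $(\mathbf I-2a\mathbf L_w)\mathbf x$ and $\mathbf x-2a\mathbf F$. The matrix $\mathbf I-2a\mathbf L_w$ is doubly stochastic, so by Jensen's inequality it does not increase $U$. Convexity and the Lipschitz gradient give

$$U(\mathbf x-a\mathbf{Lh}(\mathbf x))\le U(\mathbf x)-a\nabla U(\mathbf x)^{\rm T}\mathbf F+a^2\|\mathbf F\|^2,$$

where $\|\mathbf F\|^2\le Nd_{\max}^2c_h^2$. Write $y_i=x_i-\bar x$. Since $\sum_iF_i=0$, (1) gives

$$\nabla U(\mathbf x)^{\rm T}\mathbf F=\sum_{\{i,j\}\in\mathbb E}[\phi'(y_i)-\phi'(y_j)]f_{ij}.$$

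As in [1], every term of this sum is non-negative.

Suppose that $U(\mathbf x)>\delta$. Then some node has $|y_i|>\delta/N$, and by symmetry we may take $y_i>\delta/N$. Some other node has $y_j\le0$, and a path with fewer than $N$ edges joins the two. The $y$-values at the ends of some edge of this path enclose a subinterval of $[0,\delta/N]$ of length $\delta/N^2=2\epsilon$. Across that edge, $\phi'$ increases by at least $2\epsilon$ and $h$ increases by at least $m_\epsilon(|\bar x|+1)$. Since $m_\epsilon\le c_h$, clipping preserves the second bound. This edge contributes at least $2\epsilon\,m_\epsilon(|\bar x|+1)$. ∎

The next lemma shows that, under (C2), the restoring term in Lemma 3 is eventually large compared with $\alpha^2(t)\log V(t)$.

**Lemma 4.** *Suppose that $V(\infty)=\infty$ and (C2) holds. Then, for every $\epsilon>0$,*

$$\frac{\alpha(t)\log V(t)}{m_\epsilon(|\bar x(t)|+1)}\to0\quad\text{a.s.}\tag{7}$$

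*In particular, $\alpha(t)\log V(t)\to0$. If $h$ is bounded, then $\alpha(t)\log V(t)=O(V(t)^{-1/2})$.*

*Proof:* Fix $0<\epsilon'\le\epsilon$, and write $\tau,T$ for $\tau_{\epsilon'},T_{\epsilon'}$. If $T(k)=k^2$, the terms of (C2) with indices in $[k,2k]$ sum to at least $e^{-2}/2$. So for all large $k$ we have $\tau(k)<\infty$ and $T(k)=1+V(\tau(k))<k^2$. Also $\tau(k)\to\infty$, because $m_{\epsilon'}(k)/\log k\to0$.

For large $t$, choose $k$ with $\tau(k)\le t<\tau(k+1)$. Then $k\to\infty$ with $t$, and $V(t)\le T(k+1)\le(k+1)^2$. Therefore

$$\alpha(t)\log V(t)\le4\alpha(t)\log k\le4\epsilon'm_{\epsilon'}(k).\tag{8}$$

By Lemma 1(a), a.s. $|\bar x(t)|+1\le k$ for all large $t$, and then $m_{\epsilon'}(k)\le m_\epsilon(|\bar x(t)|+1)$. Letting $\epsilon'\to0$ along a sequence proves (7). The second claim follows because $m_\epsilon(\cdot)\le m_\epsilon(0)$.

If $h$ is bounded, summing $h(u+1)-h(u-1)$ over $u=-k,-k+2,\dots,k$ gives $m_1(k)\le C/(k+1)$. Now use (8) with $\epsilon'=\epsilon=1$, together with $V(t)\le(k+1)^2$. ∎

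The effect of the noise on the potential is

$$\zeta(t)=U(\mathbf X(t+1))-U\big(\mathbf X(t)-\alpha(t)\mathbf{Lh}(\mathbf X(t))\big).$$

The properties of $U$ give

$$|\zeta(t)|\le\sqrt N\alpha(t)\|\mathbf n(t)\|,\qquad0\le\mathrm E[\zeta(t)\mid\mathcal F_t]\le C\alpha^2(t).\tag{9}$$

We bound its sums by a truncation argument of the Fuk–Nagaev type [11].

**Lemma 5.** *Suppose that $V(\infty)=\infty$ and that (C1) and (C2) hold. For each $\delta>0$ there is a constant $K$ such that a.s., for all large $s$ and all $t>s$,*

$$\sum_{r=s}^{t-1}\zeta(r)\le6\delta+K\sum_{r=s}^{t-1}\alpha^2(r)\log V(r).$$

*Proof:* By (A5), Lemma 4 and $V(t)\le Ct$, at least one of two cases applies. In the *polynomial case*, $\alpha(t)=O(V(t)^{-\kappa})$ for some $\kappa>0$. In the *exponential case*, the noise has a bounded exponential moment.

Put $\lambda_j=4\delta^{-1}\log j$ for $j\ge2$, and let $\gamma_0>0$ be a constant chosen below. Cut the time axis into consecutive blocks $I_2,I_3,\dots$, each as short as possible subject to $\sum_{I_j}\alpha^2(t)\ge\gamma_0/\lambda_j$. For large $j$ and $t\in I_j$, (3) gives $cj/\log j\le V(t)\le Cj$. Lemma 4 then shows that $\lambda_j\max_{I_j}\alpha(t)\to0$. In particular, $\sum_{I_j}\alpha^2(t)\le2\gamma_0/\lambda_j$ for large $j$.

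In the polynomial case, call $t\in I_j$ *exceptional* if $\sqrt N\alpha(t)\|\mathbf n(t)\|>1/\lambda_j$. In the exponential case, no time is exceptional. Let $\tilde\zeta(t)$ equal $0$ at exceptional times and $\zeta(t)$ otherwise. In both cases, (9) gives, for large $j$ and $t\in I_j$,

$$\big|\mathrm E[\tilde\zeta(t)\mid\mathcal F_t]\big|\le C\lambda_j\alpha^2(t),\qquad\mathrm E\big[\tilde\zeta^2(t)e^{\lambda_j|\tilde\zeta(t)|}\mid\mathcal F_t\big]\le C\alpha^2(t).$$

The first bound uses $\mathrm E[Y;Y>1/\lambda]\le\lambda\mathrm E[Y^2]$. From $e^z\le1+z+z^2e^{|z|}$ we get

$$\mathrm E\big[e^{\pm\lambda_j\tilde\zeta(t)}\mid\mathcal F_t\big]\le\exp\big(C_1\lambda_j^2\alpha^2(t)\big),$$

where $C_1$ depends only on $N$ and the noise. Choose $\gamma_0=\delta/(4C_1)$. By the maximal inequality for non-negative supermartingales, the probability that some initial partial sum of $\tilde\zeta$ in $I_j$ exceeds $\delta$ in absolute value is at most

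$$2\exp(-\lambda_j\delta+2C_1\gamma_0\lambda_j)=2j^{-2}.$$

In the polynomial case, different times are exceptional independently. By Markov's inequality, the expected number of exceptional times in $I_j$ is at most

$$C\lambda_j^p\sum_{I_j}\alpha^p(t)\le C\lambda_j^{p-1}\max_{I_j}\alpha^{p-2}(t)\le j^{-c}$$

for large $j$. Fix an integer $J_0>1/c$. The probability that $I_j$ has at least $J_0$ exceptional times is at most $j^{-cJ_0}$, which is summable. Also $\zeta(t)\to0$ a.s., by (6) and (9).

Consequently, a.s. for all large $j$, every initial partial sum of $\zeta$ in $I_j$ is at most $2\delta$ in absolute value. An interval $[s,t)$ consists of complete blocks and at most two partial blocks. The partial blocks contribute at most $6\delta$ in total. A complete block contributes at most

$$2\delta\le\frac{2\delta\lambda_j}{\gamma_0}\sum_{I_j}\alpha^2(r)\le K\sum_{I_j}\alpha^2(r)\log V(r).\qquad∎$$

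*Proof of Theorem 2, sufficiency:* Fix $0<\delta\le1$, let $\epsilon=\delta/(2N^2)$, and write $U_t=U(\mathbf X(t))$. By Lemma 3, for large $t$,

$$U_{t+1}\le U_t+\zeta(t)+C\alpha^2(t)-2\epsilon\,\alpha(t)\,m_\epsilon(|\bar x(t)|+1)1_{\{U_t>\delta\}}.\tag{10}$$

We claim that a.s. there is an eventually positive sequence $e(r)$ with $\sum e(r)=\infty$ such that, for all large $s$,

$$U_r>\delta\ \text{ for }s\le r<t\quad\Longrightarrow\quad U_t\le U_s+6\delta-\sum_{r=s}^{t-1}e(r).\tag{11}$$

If $V(\infty)=\infty$, this follows from (10), (7) and Lemma 5, with $e(r)=\alpha^2(r)\log V(r)$.

If $V(\infty)<\infty$, then (9) and the convergence theorem for $L^2$-bounded martingales show that $\sum\zeta(t)$ and $\bar x(t)$ converge a.s. In this case (11) holds with $e(r)=2\epsilon\,\alpha(r)\,m_\epsilon(\sup_t|\bar x(t)|+1)$.

Since $U_t\ge0$, (11) implies that $U_t\le\delta$ infinitely often. Also $U_{t+1}\le U_t+o(1)$, by (10). If $t$ is large and $U_t>\delta$, apply (11) with $s-1$ the last earlier time at which $U$ was at most $\delta$. This gives $\limsup_tU_t\le7\delta$ a.s. Letting $\delta\to0$ along a sequence yields $\Pr[\mathcal W]=1$. ∎

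### E. Necessity of the Condition

When (C2) fails, the average reaches flat parts of $h$ while the step size is still too large for them. We show that it then revisits such a part so often that the noise separates two nodes during one of the visits.

*Proof of Theorem 2, necessity:*

**Step 1: Condition (C1).** Fix nodes $i\ne j$, and let $n_i'(t)$ be an independent copy of $n_i(t)$. Put $p_t=\Pr[\alpha(t)|n_i(t)-n_i'(t)|>2\epsilon]$. For every real $z$, the triangle inequality gives $\Pr[|z-\alpha(t)n_i(t)|>\epsilon]\ge p_t/2$. Conditioning first on $\mathcal F_t$ and $n_j(t)$, we obtain

$$\Pr\big[|x_i(t+1)-x_j(t+1)|>\epsilon\mid\mathcal F_t\big]\ge p_t/2 .$$

If $\sum p_t=\infty$ for some $i$ and $\epsilon$, then $\Pr[\mathcal W]=0$ by the conditional Borel–Cantelli lemma.

If all these series converge, then $\alpha(t)\to0$ by (4). Moreover,

$$p_t\ge\Pr[\alpha(t)|n_i(t)|>3\epsilon]\cdot\Pr[\alpha(t)|n_i'(t)|\le\epsilon],$$

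and the last factor tends to one. So (C1) holds. It remains to treat the case in which (C1) holds and (C2) fails. In that case $V(\infty)=\infty$.

**Step 2: Choice of flat parts.** For a finite time interval $I=[t_1,t_2)$, put $\ell(I)=(\sum_{t\in I}\alpha^2(t))^{1/2}$. Let $G_I$ be the event that

$$\sum_{t\in I}\alpha(t)[n_1(t)-n_2(t)]\ge c_0\ell(I)\qquad\text{and}\qquad\max_{t_1\le t\le t_2}|\bar x(t)-\bar x(t_1)|\le C_0\ell(I).$$

It depends only on the noise at times in $I$. There are constants $c_0,C_0>0$ and $\pi_0\in(0,1)$ such that $\Pr[G_I]\ge\pi_0$ for every $I$. Indeed, the Marcinkiewicz–Zygmund inequality bounds the $p$th absolute moment of the first sum by $C\ell(I)^p$. By (4), the first requirement therefore holds with probability at least $2\pi_0$ for suitable $c_0,\pi_0$. By Kolmogorov's inequality, the second fails with probability at most $\pi_0$ if $C_0$ is large.

Put $\beta=c_0/(8d_{\max})$. Choose $\epsilon$ for which the series in (C2) diverges. Decreasing $\epsilon$ preserves the divergence. Since $h$ has a point of continuity in $[-2,2]$, we may therefore assume $m_\epsilon(2)\le\beta$. Write $\tau,T$ for $\tau_\epsilon,T_\epsilon$.

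For each $k\ge2$, choose $u_k\in[-k,k]$ with $\Delta_k:=h(u_k+\epsilon)-h(u_k-\epsilon)\le2m_\epsilon(k)$. Then

$$\Delta_k\le2\beta,\qquad\text{and}\qquad\Delta_k\le\frac2\epsilon\,\alpha(t)\log k\quad\text{for }t<\tau(k).\tag{12}$$

Replacing $(\mathbf X,\mathbf n,h,u_k)$ by $(-\mathbf X,-\mathbf n,-h(-\,\cdot),-u_k)$ if necessary, we may assume that the series diverges over $\mathcal K=\{k:u_k\ge\bar x(0)\}$. Let $H_k$ be the first time at which $\bar x(t)\ge u_k$. By Lemma 1(b), a.s.

$$V(H_k)\le T(k)-2k\tag{13}$$

for infinitely many $k\in\mathcal K$.

**Step 3: Trials.** Put $\theta=\epsilon\beta/2$ and $\ell_k=\theta/\log k$. With $\nu$ as in Lemma 2, fix $\delta>0$ so small that

$$2C_0\delta\le\epsilon/4\qquad\text{and}\qquad\delta\theta^{-1}\log(1/\pi_0)\le\nu/8 .$$

A *$k$-trial* starting at time $s$ is defined as follows. Lay consecutive intervals $I$ from time $s$, each as short as possible subject to $\ell(I)\ge\ell_k$. Stop as soon as $\sum_I\ell(I)\ge\delta$. The trial *succeeds* if $G_I$ occurs for each of its intervals.

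Given $k$ and $s$, the intervals are deterministic, and there are at most $1+\delta/\ell_k$ of them. Hence

$$\Pr[\text{success}\mid\mathcal F_s]\ge\pi_0k^{-\nu/8},\qquad\sum_I\ell(I)\le\delta+\ell_k+\alpha(s).\tag{14}$$

In particular, $V$ increases by at most a constant during a trial.

Every interval $I$ of a trial that lies before time $\tau(k)$ satisfies

$$\Delta_k\sum_{t\in I}\alpha(t)\le2\beta\,\ell(I).\tag{15}$$

If $I$ is a single step, this is the first bound in (12). Otherwise its first step size is below $\ell_k$, and by monotonicity so are the others. Then $\ell(I)\le\sqrt2\,\ell_k$, and the second bound in (12) gives

$$\Delta_k\sum_{t\in I}\alpha(t)\le\frac2\epsilon\,\ell(I)^2\log k\le\sqrt2\,\beta\,\ell(I).$$

**Step 4: Some trial succeeds in time.** Fix a large integer $k_0$. Among the $k\in\mathcal K$ with $k\ge k_0$ that satisfy (13), select the one with the smallest $H_k$, breaking ties by the smallest $k$. Such an index exists a.s. The event that $k$ is selected and $H_k=t$ belongs to $\mathcal F_t$. We condition on this event.

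From time $H_k$, run successive *rounds*. A round consists of a $k$-trial, ending at some time $s'$, followed by a wait until the first $t\ge s'$ with

$$(\bar x(t)-u_k)(\bar x(s')-u_k)\le0 .$$

The waits are a.s. finite by Lemma 2. Each round starts at a stopping time $s$, and either $\bar x(s)=u_k$ or

$$|\bar x(s)-u_k|\le|\bar x(s)-\bar x(s-1)|.\tag{16}$$

Let $M=\lceil k^{\nu/4}\rceil$, and let $\mathcal E(k_0)$ be the event that both of the following hold.

1. In each of the first $2M$ rounds that starts with $|\bar x(s)-u_k|\le\log k$, the increase of $V$ during the wait is at most $\sqrt k$.
2. At least one of the trials in rounds $M+1,\dots,2M$ succeeds.

For a round as in item 1, the conditional mean of $|\bar x(s')-u_k|$ given $\mathcal F_s$ is at most $\log k+C$. By Lemma 2, item 1 fails with probability at most $CMk^{-\nu/2}\log k$. By (14), item 2 fails with probability at most $(1-\pi_0k^{-\nu/8})^M$. Both bounds tend to zero as $k\to\infty$. Thus $\Pr[\mathcal E(k_0)]\to1$, and a.s. $\mathcal E(k_0)$ occurs for infinitely many $k_0$.

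By (6), the increments of $\bar x$ are a.s. bounded. By (16), once $k_0$ is large, every round therefore starts within $\log k$ of $u_k$. On $\mathcal E(k_0)$, the first $2M$ rounds then increase $V$ by at most $2M(\sqrt k+C)\le k$. By (13) and $T(k)\le1+V(\tau(k))$, they end before time $\tau(k)$. Each round lasts at least one step.

We conclude that a.s., for arbitrarily large $k$, there is a successful $k$-trial that begins a round at a time $s\ge k^{\nu/4}$ and ends before $\tau(k)$.

**Step 5: Successful trials contradict consensus.** Take a sample path in $\mathcal W$ on which (6) and the conclusion of Step 4 hold. Consider such a trial with $k$, and hence $s$, large.

By (6) and (16), $|\bar x(s)-u_k|\le\epsilon/4$. By (14), $\sum_I\ell(I)\le2\delta$. The events $G_I$ therefore keep $\bar x$ within $\epsilon/2$ of $u_k$ throughout the trial. Since the path is in $\mathcal W$, all the states stay in $[u_k-\epsilon,u_k+\epsilon]$. Every entry of $\mathbf{Lh}(\mathbf X(t))$ is then at most $d_{\max}\Delta_k$ in absolute value.

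By (2) and (15), the change in $x_1-x_2$ over each interval $I$ of the trial is at most

$$-c_0\ell(I)+4d_{\max}\beta\,\ell(I)=-c_0\ell(I)/2 .$$

So $x_1-x_2$ falls by at least $c_0\delta/2$ during trials that start arbitrarily late. This is impossible on $\mathcal W$. Hence $\Pr[\mathcal W]=0$. ∎

### F. The Role of Square Summability

Theorem 2 shows precisely what the condition $\sum\alpha^2(t)<\infty$ of [1] is needed for.

**Theorem 3.** *Let (A1) and (A3) hold. Consider step sizes satisfying (A4) and bounded strictly increasing functions $h$.*

*(a) If $\sum\alpha^2(t)<\infty$, then $\mathbf X(t)$ converges a.s. to a finite multiple of $\mathbf 1$. Otherwise $\bar x(t)$ is a.s. unbounded.*

*(b) For every $h$, there are step sizes with $\sum\alpha^2(t)=\infty$ and $\Pr[\mathcal W]=1$.*

*(c) For all step sizes with $\sum\alpha^2(t)=\infty$, there is a bounded $h$ with $0<h'\le1$ and $\Pr[\mathcal W]=0$.*

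*(d) If $\Pr[\mathcal W]>0$, then $\alpha(t)=o(t^{-1/4})$.*

*Proof:* (a) The first statement follows, as in [1], from Theorem 2 and the convergence of the martingale $\bar x(t)$. The second is Lemma 1(b) with $T(k)=k^2$.

(b) Choose a positive non-increasing sequence $a_k\le\min\{2^{-k},\,m_{1/k}(k)/(k\log k)\}$, $k\ge2$. In stage $k$, use the step size $a_k$ for $\lceil a_k^{-2}\rceil$ iterations. Each stage adds between $1$ and $2$ to $\sum\alpha^2(t)$. Also $\sum\alpha^p(t)<\infty$, which gives (C1). For $k\ge1/\epsilon$, the time $\tau_\epsilon(k)$ is no later than the start of stage $k$. Hence $T_\epsilon(k)=O(k)$, which gives (C2).

(c) Choose $t_k$ with $V(t_k)\ge k^2$. Take $h'$ continuous, integrable and with values in $(0,1]$, and so small that $h(k+1)-h(k-1)<\alpha(t_k)\log k$ for all $k\ge2$. Then $\tau_1(k)>t_k$ and $T_1(k)=k^2$, so (C2) fails.

(d) Monotonicity of $\alpha$ gives $V(t)\ge ct\alpha^2(t)$. If $V(\infty)<\infty$, then $\alpha(t)=O(t^{-1/2})$. Otherwise, Theorem 2 and Lemma 4 give

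$$\sqrt t\,\alpha^2(t)\le C\alpha(t)\sqrt{V(t)}\le C/\log V(t)\to0.\qquad∎$$

## V. Examples

We now evaluate the test analytically for several transmit functions, including ones simulated in [1].

### A. Polynomial Step Sizes

**Corollary 1.** *Let (A1) and (A3) hold, with $n_i(t)$ identically distributed in $t$. Let $\alpha(t)=a(t+1)^{-\gamma}$ with $a>0$ and $0<\gamma\le1$. Let $h$ be continuously differentiable and of one of the types in the table. Then $\Pr[\mathcal W]=1$ if and only if $\mathrm E|n_i(0)|^{1/\gamma}<\infty$ for all $i$ and $\gamma$ lies in the stated range.*

| Order of $h'(x)$ | Examples | Range of $\gamma$ |
|---|---|---|
| $(1+\lvert x\rvert)^{-b}$, $b\ge0$ | $\tan^{-1}x$ ($b=2$), $x/\sqrt{1+x^2}$ ($b=3$) | $\gamma>b/(2b+2)$ |
| $e^{-\omega\lvert x\rvert}$, $\omega>0$ | $\tanh x$, $\tan^{-1}(\sinh x)$ | $\gamma\ge1/2$ |
| $e^{-\omega x^2}$, $\omega>0$ | $\operatorname{erf}x$ | $\gamma>1/2$ |

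*Proof:* Assumptions (A2), (A4) and (A5) hold, and (C1) is equivalent to the stated moment condition. For $\gamma>1/2$, (C2) is automatic. For $\gamma\le1/2$ and large $k$,

$$V(\tau_\epsilon(k))\asymp\begin{cases}\big(\log k/m_\epsilon(k)\big)^{(1-2\gamma)/\gamma},&\gamma<1/2,\\[2pt] \log\big(\log k/m_\epsilon(k)\big),&\gamma=1/2.\end{cases}$$

In the three rows we have, respectively, $m_\epsilon(k)\asymp k^{-b}$, $\log(1/m_\epsilon(k))\asymp k$ and $\log(1/m_\epsilon(k))\asymp k^2$. Within the stated ranges, $T_\epsilon(k)=O(k^{2-c})$, and the series converges. Outside them, $T_\epsilon(k)\ge ck^2$, and it diverges. ∎

A function in the first row is bounded exactly when $b>1$. Letting $b$ decrease to $1$ shows that the exponent $1/4$ in Theorem 3(d) cannot be increased. For the linear algorithm ($b=0$) with Gaussian noise, every $\gamma\in(0,1]$ works.

### B. A Critical Gain for the Hyperbolic Tangent

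**Corollary 2.** *Let the graph be connected, and let each direction of each link carry independent $\mathcal N(0,\sigma^2)$ noise at each time, with $\sigma>0$. Let $h(x)=\sqrt\rho\tanh(\omega x)$ with $\rho,\omega>0$. Suppose that $\alpha$ is non-increasing and that, for some $a>0$ and all large $t$,*

$$\alpha(t)=a\Big(\frac{\log t}{t\log\log\log t}\Big)^{1/2}.$$

*Then $\Pr[\mathcal W]=1$ if $4a\omega\sigma\sqrt{2|\mathbb E|}<N$, and $\Pr[\mathcal W]=0$ otherwise.*

*Proof:* Condition (C1) holds because the noise is Gaussian. Put $\bar\sigma=\sigma\sqrt{2|\mathbb E|}/N$ and $u=\log t$. Comparison with an integral gives

$$V(t)=\frac{a^2\bar\sigma^2u^2}{2\log\log u}\big(1+O(1/\log u)\big).$$

Since $m_\epsilon(k)\asymp e^{-2\omega k}$, we have $\log\tau_\epsilon(k)=4\omega k+O(\log k)$. With $\chi=(4a\omega\bar\sigma)^{-2}$, it follows that

$$\frac{k^2}{2T_\epsilon(k)}=\chi\log\log k+o(1).$$

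The terms of (C2) are therefore of order $k^{-1}(\log k)^{-\chi}\sqrt{\log\log k}$. They are summable exactly when $\chi>1$. ∎

In this example the threshold depends neither on the peak power $\rho$ nor on the algebraic connectivity of the graph. Adding links adds noise to the average and can destroy consensus.

## VI. Conclusions

Weak consensus of the NLC algorithm with a bounded strictly increasing transmit function obeys a zero-one law, decided by the series (C1) and (C2). This holds on connected undirected graphs, for non-increasing step sizes with infinite sum, and for independent non-degenerate noise with bounded moments of an order above two. In this setting, square summability is exactly the condition for the common value to converge, and exactly the condition for agreement under all bounded transmit functions at once. For any single such function it can be relaxed, and the test determines how far. Time-varying graphs, and non-monotone step sizes that are not square summable, are not treated here.
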